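\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the numerical rank of the correction in the powers and in the
exponential of nonnegative Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a(z)=\sum_{i\in\ZZ}a_iz^i$ have nonnegative coefficients with sum one, let $T(a)$ be the associated semi-infinite Toeplitz matrix, and let $r_k$ be the number of singular values of $T(a)^k-T(a^k)$ above a fixed tolerance $0<\epsilon\le10^{-5}$. Bini and Meini asked whether the numerical rank of this correction is bounded in $k$, and how it depends on the decay of the coefficients. We determine the worst-case growth of $r_k$ under the condition $\sum_i|i|^sa_i<\infty$, for every $s>0$. If $s\ge2$, then $r_k$ is bounded. If $s<2$, then $r_k=o(k^{1/s-1/2})$, and symmetric examples show that this cannot be improved. There is a second threshold at $s=1$, which is the hypothesis of Bini and Meini. If $s\ge1$, then $r_k$ always has a bounded subsequence. If $s<1$, it can exceed $k^{\gamma(s)-o(1)}$ for all large $k$, with an explicit exponent $\gamma(s)>0$ that we prove optimal. The same results hold for the correction in $\exp(t(T(a)-I))$ as $t\to\infty$.
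\end{abstract}

\section{The problem and its motivation}

Denote by $\mathcal W$ the Wiener algebra of the functions $a(z)=\sum_{i\in\ZZ}a_iz^i$, $|z|=1$, with $\sum_i|a_i|<\infty$, and set $T(a)=(a_{j-i})_{i,j\ge1}$. The subject of this paper is the sequence of corrections
\[
E_k=T(a)^k-T(a^k),\qquad k\ge1 .
\]

Bini and Meini \cite{bm} proved that, if $a,a'\in\mathcal W$, then the entries of $E_k$ and of $\exp(T(a))-T(\exp(a))$ are absolutely summable. They derived an algorithm for the exponential which keeps these corrections in low-rank form, at a cost proportional to the square of their numerical rank. The same representation underlies the quasi-Toeplitz arithmetic of \cite{bmm,bmr}. In their experiments the numerical rank of $E_k$ appeared to be bounded in $k$. They left open both its growth and its relation to the decay of the coefficients of $a$ \cite[Section 7.1]{bm}.

We study these questions for symbols with nonnegative coefficients. This covers the test on powers reported in \cite{bm} and the transition matrices of random walks. Up to scaling and a diagonal shift, it also covers the discrete heat equation and the generators of jump processes on $\ZZ$.

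The closest results on ranks that we know rely on rational approximation. Kressner and Luce \cite[Corollary 3.10]{kl} showed that the exponential of a finite Hermitian Toeplitz matrix can be approximated, with relative error $\epsilon$, by a matrix of \emph{displacement} rank $O(\log(1/\epsilon))$. No assumption on the size, the norm or the decay of the entries is needed. The theory of low-rank updates \cite[Section 4.2]{bcks} bounds the numerical rank of the correction in the exponential of a symmetric banded Toeplitz matrix. This bound is proportional to the bandwidth, so it does not apply to infinitely many nonzero coefficients. We are not aware of published sharp bounds in terms of their decay.

\subsection{New results}

Let $\cP$ be the set of symbols with $a_i\ge0$, $\sum_ia_i=1$ and at least two nonzero coefficients. Define
\[
\cP_s=\Big\{a\in\cP:\ \sum_i|i|^sa_i<\infty\Big\},\qquad s>0 .
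\]
The hypothesis $a'\in\mathcal W$ of \cite{bm} corresponds to $s=1$. We call $a$ symmetric if $a_i=a_{-i}$. For a compact operator $A$ on $\ell^2$, let $r_\epsilon(A)$ be the number of its singular values greater than $\epsilon$. Since $\|T(a)^k\|_2=1$ for $a\in\cP$, the tolerance in $r_\epsilon(E_k)$ is relative to the matrix being computed.

Write $y_+=\max\{y,0\}$, and define
\begin{equation}\label{eq:gamma}
\beta=\frac1s-\frac12,\qquad
\gamma(s)=\max_{0\le\xi\le1}\ \sum_{i\ge1}\Big(\beta(1-\xi)\xi^i-\frac{1-\xi^i}2\Big)_+ .
\end{equation}
As $1-\xi^i\ge i(1-\xi)\xi^{i-1}$, only the terms with $i<2\beta$ can be nonzero. Thus $\gamma(s)>0$ exactly when $s<1$, and
\[
\gamma(s)=\frac{(1-s)^2}{2s(2-s)}\qquad\text{for }\ \frac23\le s<1 .
\]

The following table gives the fastest growth of $r_\epsilon(E_k)$ that a symbol in $\cP_s$ can have, for any fixed $0<\epsilon\le10^{-5}$. Powers of $k$ are understood up to a factor $k^{o(1)}$, and each of them is attained by a symmetric symbol.
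\begin{center}
\begin{tabular}{c|c|c}
decay & for infinitely many $k$ & for all large $k$\\ \hline
$s\ge2$ & bounded & bounded\\
$1\le s<2$ & $k^{1/s-1/2}$ & bounded\\
$0<s<1$ & $k^{1/s-1/2}$ & $k^{\gamma(s)}$
\end{tabular}
\end{center}

So the boundedness observed in \cite{bm} fails under the hypothesis of that paper, even for symmetric nonnegative symbols: the numerical rank can be almost $\sqrt k$. In particular, the decay-free bound of \cite{kl} has no counterpart for the quasi-Toeplitz representation. On the other hand, $s=1$ is exactly the order of decay which forces the numerical rank to return infinitely often below a constant.

The algorithm of \cite{bm} compares the singular values of $E_k$ with $\epsilon\|E_k\|_2$ rather than with $\epsilon$. All our lower bounds hold for that convention too, and for symmetric symbols the whole table is unchanged. Everything extends to the exponential.

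The upper bounds require estimates for the largest coefficient of $a^k$. The idea of obtaining such estimates from sums of level sets of $|a|$ comes from the theory of concentration functions, see Hal\'asz \cite{ha} and Deshouillers, Freiman and Yudin \cite{dfy}. Deshouillers and Sutanto \cite{ds} showed by arithmetic constructions that bounds of the kind proved in \cite{dfy} fail for tails heavier than those of the Cauchy law. Their result is the closest precedent we know for the threshold $s=1$.

Section~\ref{sec:pre} collects the tools. In Section~\ref{sec:low} we construct the examples. Sections~\ref{sec:up}, \ref{sec:one} and \ref{sec:less} contain the matching upper bounds. Section~\ref{sec:gen} treats the relative tolerance and the exponential, and Section~\ref{sec:fin} contains some final remarks.

\section{Preliminaries}\label{sec:pre}

For $a\in\mathcal W$ the matrices $E_k$ are compact on $\ell^2$. Moreover, $\|T(a)+K\|_2\ge\|T(a)\|_2=\max|a|$ for every compact $K$, see \cite{bs}. Hence, if $\|T(a)^k-T(b)-R\|_2\le\epsilon/2$ for some $b\in\mathcal W$ and some $R$ of finite rank, then $\|E_k-R\|_2\le\epsilon$ and $\operatorname{rank}R\ge r_\epsilon(E_k)$. Our lower bounds therefore cannot be avoided by a different choice of the Toeplitz part.

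Let $a\in\cP$. Let $X,X_1,X_2,\dots$ be independent random variables, each equal to $i$ with probability $a_i$, and put $S_m=X_1+\dots+X_m$. The $(i,j)$ entry of $T(a^k)$ is $\PP(i+S_k=j)$, while that of $T(a)^k$ counts only the paths which stay positive. Therefore
\begin{equation}\label{eq:path}
-(E_k)_{i,j}=\PP\Big(i+S_k=j,\ \min_{m\le k}(i+S_m)\le0\Big).
\end{equation}
The row and column sums of $-E_k$ are at most one. From $\|A\|_2^2\le\|A\|_1\|A\|_\infty$ we get $\|E_k\|_2\le1$.

\begin{lemma}\label{lem:fan}
Let $A$ be compact with $\|A\|_2\le1$. If $u_1,\dots,u_M$ and $v_1,\dots,v_M$ are two real orthonormal systems with $|u_\nu^TAv_\nu|\ge2\epsilon$ for all $\nu$, then $r_\epsilon(A)\ge\epsilon M$.
\end{lemma}
\begin{proof}
By Ky Fan's inequality, the sum of the $M$ largest singular values is at least $\sum_\nu|u_\nu^TAv_\nu|\ge2\epsilon M$. The same sum is at most $r_\epsilon(A)+\epsilon M$.
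\end{proof}

Let $d$ be the greatest common divisor of the differences $i-j$ with $a_ia_j>0$, and set $Z=(X_1-X_2)/d$. We use the classical quantities
\[
h(x)=\EE\min\{1,Z^2/x^2\},\qquad
\rho(\theta)=\big(\EE(1-\cos\theta Z)\big)^{1/2},\qquad
Q_k=\max_j\PP(S_k=j).
\]
If $a\in\cP_2$, then $h(x)\le x^{-2}\EE Z^2$. If $a\in\cP_s$ with $s<2$, then $h(x)=o(x^{-s})$ as $x\to\infty$, by dominated convergence.

The function $\rho$ is even, continuous and $2\pi$-periodic. It has no zero in $(0,\pi]$, since the values of $Z$ have greatest common divisor one. Also, $\sqrt2\rho(\theta)$ is the $L^2$ norm of $1-e^{\mathrm i\theta Z}$. It follows that, for some $c_0>0$ depending on $a$,
\begin{equation}\label{eq:rho}
\rho(\theta+\theta')\le\rho(\theta)+\rho(\theta')\quad(\theta,\theta'\in\RR),
\qquad \rho(\theta)\ge c_0|\theta|\quad(|\theta|\le\pi).
\end{equation}
Let $\mu(u)$ be the Lebesgue measure of $B(u)=\{\theta\in[-\pi,\pi]:\rho(\theta)\le u\}$. Since $|a(e^{\mathrm i\theta})|^2=1-\rho(d\theta)^2$, Fourier inversion gives
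\begin{equation}\label{eq:Q}
Q_k\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-k\rho(\theta)^2/2}\,d\theta
=\frac1{2\pi}\int_0^\infty\mu(u)\,ku\,e^{-ku^2/2}\,du .
\end{equation}
In particular we have the well-known bound $Q_k=O(k^{-1/2})$.

Finally, we recall Raikov's inequality \cite{ra}, see also \cite{mac}.

\begin{theorem}\label{th:raikov}
If $A$ and $B$ are nonempty compact subsets of $\RR/\ZZ$, their Haar measures satisfy $|A+B|\ge\min\{1,|A|+|B|\}$.
\end{theorem}

\section{Lower bounds for lacunary symbols}\label{sec:low}

Take powers of two $1=N_0<N_1<\cdots$, and integers $k_j$ with $k_0=8$ and $k_j\ge2k_{j-1}$. Set $q_j=1/k_j$ for $j\ge1$ and $q_0=1-\sum_{j\ge1}q_j\ge7/8$. Define
\begin{equation}\label{eq:lac}
a(z)=\sum_{j\ge0}q_j\,\frac{z^{N_j}+z^{-N_j}}2,\qquad V_l=\sum_{i<l}q_iN_i^2 .
\end{equation}

For $k_j\le k\le k_{j+1}$, the steps $\pm N_j$ can take the walk out of the half-line and back. Meanwhile its residue modulo $N_l$ changes only by about $\sqrt{kV_l}$. If this is much less than $N_l$, the half-line splits into many classes which hardly communicate. The next lemma shows that the numerical rank is at least proportional to their number.

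\begin{lemma}\label{lem:gap}
Let $a$ be given by \eqref{eq:lac}, let $1\le n\le j$ and $k_{j-1}\le k\le k_{j+1}$. Set $\lambda=\min\{1,k/k_j\}$ and $\epsilon=10^{-5}\lambda^2$. If the numbers
\[
M_l=\frac{\lambda N_l}{640\,n^{3/2}\sqrt{kV_l}},\qquad j-n<l\le j,
\]
are all at least one, then $r_\epsilon(E_k)\ge\epsilon\prod_{l=j-n+1}^jM_l$.
\end{lemma}

\begin{proof}
Throughout, $l$ ranges over $j-n<l\le j$. Among the first $m$ steps, let $N_jW_m$ be the sum of those of modulus $N_j$, and let $U^{(l)}_m$ be the sum of those of modulus less than $N_l$.

\emph{The large steps.} Let $\Omega$ be the event that $|X_m|\le N_j$ for all $m\le k$. Since $\sum_{i>j}q_i\le2/k$ and $k\ge8$, we have $\PP(\Omega)\ge(3/4)^8>1/10$. Conditionally on $\Omega$, the process $W$ is a symmetric walk with steps $0,\pm1$, which moves with probability $q\ge q_j\ge\lambda/k$. Put $\sigma=\sqrt{kq}$ and $K=\max\{1,\lfloor\sigma/4\rfloor\}$. We claim that
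\begin{equation}\label{eq:claim}
\PP(2K\le W_k\le64K\mid\Omega)\ge\lambda^2/60 .
\end{equation}
In the proof of the claim, probabilities and moments are conditional on $\Omega$.

If $\sigma<4$, then $K=1$. The walk makes at least two moves with probability at least
\[
\binom k2(\lambda/k)^2(1-1/k)^{k-2}\ge0.16\lambda^2 .
\]
The first two moves are both $+1$ with probability $1/4$. The remaining displacement is symmetric with variance at most $16$, so it lies in $[0,62]$ with probability at least $0.49$. The product of these three bounds exceeds $\lambda^2/60$.

If $\sigma\ge4$, then $2K\le\sigma/2$ and $64K\ge8\sigma$. We have $\EE W_k^2=\sigma^2$ and $\EE W_k^4\le\sigma^2+3\sigma^4\le4\sigma^4$. By symmetry and the Paley--Zygmund inequality, $\PP(W_k\ge\sigma/2)\ge9/128$. By symmetry and Chebyshev's inequality, $\PP(W_k>8\sigma)\le1/128$. This proves \eqref{eq:claim}.

By \eqref{eq:claim} and the reflection principle, the event
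\[
\Omega'=\Omega\cap\Big\{\min_{m\le k}W_m\le-K,\ \ 0\le W_k\le62K\Big\}
\]
has probability at least $\lambda^2/600$.

\emph{The small steps.} Let $b_l$ be the least power of two with $b_l\ge40\sqrt{nkV_l}/\lambda$. Kolmogorov's inequality gives
\[
\PP\Big(\max_{m\le k}|U_m^{(l)}|>b_l\Big)\le\frac{kV_l}{b_l^2}\le\frac{\lambda^2}{1600\,n}.
\]
Let $\Omega''$ be the part of $\Omega'$ on which $|U^{(l)}_m|\le b_l$ for all $l$ and all $m\le k$. Then $\PP(\Omega'')\ge\lambda^2/600-\lambda^2/1600\ge\lambda^2/1000$.

\emph{The test vectors.} Let $D$ be the least power of two with $D\ge4n$. We have $kV_l\ge kq_{l-1}N_{l-1}^2\ge N_{l-1}^2$, so that
\begin{equation}\label{eq:digits}
N_{l-1}\le b_l<Db_l\le N_l/M_l\le N_l .
\end{equation}
Number rows and columns starting from $0$, so that leaving the half-line means becoming negative. The \emph{label} of an integer $p$ is the vector with components $\lfloor(p\bmod N_l)/(Db_l)\rfloor$. Call $p$ \emph{interior} if $b_l\le(p\bmod Db_l)<(D-1)b_l$ for every $l$.

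By \eqref{eq:digits}, the $n$ components of the label and the $n$ conditions for being interior depend on disjoint groups of binary digits of $p\bmod N_j$. In particular, the number of labels is $M=\prod_lN_l/(Db_l)\ge\prod_lM_l$.

For a label $\nu$, let $J_\nu$ be the set of the integers in $[0,63KN_j)$ with that label. Let $I_\nu$ be the set of the interior points of $J_\nu$ in $[0,KN_j)$. Then
\[
|I_\nu|/|J_\nu|=(1-2/D)^n/63\ge1/126 .
\]

Take $p\in I_\nu$ and suppose that $\Omega''$ occurs. Since $S_m\equiv U^{(l)}_m\pmod{N_l}$ and $p$ is interior, $p+S_m$ has label $\nu$ for all $m\le k$. For the same reason,
\[
\lfloor(p+S_m)/N_j\rfloor=\lfloor p/N_j\rfloor+W_m .
\]
Thus $p+S_m<0$ when $W_m=-K$, and $p+S_k\in J_\nu$. By \eqref{eq:path}, the normalized indicator vectors $u_\nu$ of $I_\nu$ and $v_\nu$ of $J_\nu$ satisfy
\[
-u_\nu^TE_kv_\nu\ge\PP(\Omega'')\sqrt{|I_\nu|/|J_\nu|}\ge\frac{\lambda^2}{1000\sqrt{126}}\ge2\epsilon .
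\]
Sets with different labels are disjoint, so Lemma~\ref{lem:fan} gives $r_\epsilon(E_k)\ge\epsilon M$.
\end{proof}

We first make the rank as large as possible along a sequence of exponents.

\begin{theorem}\label{th:lowsup}
Let $0<\epsilon\le10^{-5}$.
\begin{enumerate}
\item[(i)] For every $0<s<2$ and every positive sequence $\eta_k\to0$, there is a symmetric $a\in\cP_s$ such that $r_\epsilon(E_k)\ge\eta_kk^{1/s-1/2}$ for infinitely many $k$. These $k$ can be taken to be powers of two.
\item[(ii)] For every nonnegative weight $w(i)=o(i^2)$, there is a symmetric $a\in\cP$ with $\sum_iw(|i|)a_i<\infty$ and $\sup_kr_\epsilon(E_k)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gap} with $n=1$ and $k=k_j$. Since $V_j\le N_{j-1}^2$, we get
\begin{equation}\label{eq:one}
r_\epsilon(E_{k_j})\ge10^{-5}\,\frac{N_j}{640\,N_{j-1}\sqrt{k_j}}
\end{equation}
whenever the fraction is at least one. We choose the pairs $k_j,N_j$ recursively, each large enough to meet the requirements preceding \eqref{eq:lac}.

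For (i), let
\begin{equation}\label{eq:N}
N_j=\text{the largest power of two not exceeding }(2^{-j}k_j)^{1/s}.
\end{equation}
Then $q_jN_j^s\le2^{-j}$, so $a\in\cP_s$. The right-hand side of \eqref{eq:one} is at least $c_jk_j^{1/s-1/2}$, where $c_j>0$ does not depend on $k_j$. Take for $k_j$ a power of two so large that the fraction exceeds one and $\eta_{k_j}\le c_j$.

For (ii), put $k_j=\lfloor(N_j/(640jN_{j-1}))^2\rfloor$, with $N_j$ so large that $w(N_j)\le2^{-j}k_j$. The weighted sum converges, and \eqref{eq:one} gives $r_\epsilon(E_{k_j})\ge10^{-5}j$.
\end{proof}

If $s<1$, the ranges of $k$ in which the different gaps are effective can overlap.

\begin{theorem}\label{th:lowinf}
For every $0<s<1$ there is a symmetric $a\in\cP_s$ such that, for $0<\epsilon\le10^{-5}$,
\[
\liminf_{k\to\infty}\frac{\log(1+r_\epsilon(E_k))}{\log k}\ge\gamma(s).
\]
\end{theorem}

\begin{proof}
Let $\xi\in(0,1)$ attain the maximum in \eqref{eq:gamma}. The numbers $f_i=\beta(1-\xi)\xi^i-(1-\xi^i)/2$ decrease with $i$. Let $f_1,\dots,f_n$ be the positive ones, so that their sum is $\gamma(s)$.

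For $j\ge1$ set $k_j=\lceil\exp(C\xi^{-j})\rceil$, with $C$ so large that $k_j\ge4k_{j-1}$. Define $N_j$ by \eqref{eq:N}. The $N_j$ are strictly increasing, $a\in\cP_s$, and
\[
\log N_l=(1/s+o(1))\log k_l,\qquad \log V_l\le(2\beta+o(1))\log k_{l-1}.
\]
Let $k_j\le k\le k_{j+1}$, so that $\lambda=1$. For $l=j+1-i$ with $1\le i\le n$, we have, as $j\to\infty$,
\[
\frac{\log M_l}{\log k_{j+1}}\ge\frac{\xi^i}s-\frac12-\beta\xi^{i+1}-o(1)=f_i-o(1).
\]
So Lemma~\ref{lem:gap} applies for large $j$, and it gives $r_\epsilon(E_k)\ge k_{j+1}^{\gamma(s)-o(1)}\ge k^{\gamma(s)-o(1)}$.
\end{proof}

\section{An upper bound for all the powers}\label{sec:up}

All our upper bounds follow from one inequality. It bounds the numerical rank by the spread of the walk times its largest point probability. Fix $x_*\ge1$ such that $\PP(|X|\le x_*/2)\ge1/2$.

\begin{lemma}\label{lem:up}
Let $a\in\cP$, $0<\epsilon\le1$ and $x\ge x_*$. If $kh(x)\le\epsilon/16$, then
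\[
r_\epsilon(E_k)\le7d\,\epsilon^{-3/2}\,xQ_k .
\]
\end{lemma}

\begin{proof}
Put $L=dx$. Let $Y=X$ if $|X|\le L$ and $Y=0$ otherwise, and define $Y_m$ from $X_m$ in the same way. We first show that
\begin{equation}\label{eq:trunc}
\PP(|X|>L)\le8h(x),\qquad \Var Y\le10L^2h(x).
\end{equation}
If $|X_1|>L$ and $|X_2|\le L/2$, then $|Z|>x/2$. Hence $\PP(|X|>L)\le2\PP(|Z|>x/2)\le8h(x)$. Next, $(Y_1-Y_2)^2$ is at most $4L^2\min\{1,Z^2/x^2\}$ if $|X_1|,|X_2|\le L$, and at most $L^2$ otherwise. Since $\Var Y=\frac12\EE(Y_1-Y_2)^2$, the second bound follows.

Replacing $a(z)$ by $a(1/z)$ transposes $E_k$ and leaves $d$, $h$ and $Q_k$ unchanged. So we may assume $\EE Y\ge0$. Write $-E_k=A+A'$, where $A$ accounts for the paths in \eqref{eq:path} whose steps all have modulus at most $L$. The row and column sums of $A'$ are at most $k\PP(|X|>L)\le\epsilon/2$. Therefore $\|A'\|_2\le\epsilon/2$.

Put $\widetilde S_m=Y_1+\dots+Y_m$. By $\EE Y\ge0$ and Doob's inequality,
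\[
\sum_{i,j}A_{i,j}\le\sum_{i\ge1}\PP\Big(\max_{m\le k}(-\widetilde S_m)\ge i\Big)
\le\EE\max_{m\le k}|\widetilde S_m-m\EE Y|\le2\sqrt{k\Var Y}.
\]
Moreover $0\le A_{i,j}\le Q_k$. We conclude that
\[
r_\epsilon(E_k)\le r_{\epsilon/2}(A)\le\frac4{\epsilon^2}\sum_{i,j}A_{i,j}^2
\le\frac{8Q_kL}{\epsilon^2}\sqrt{\frac{10\epsilon}{16}}\le7\epsilon^{-3/2}LQ_k .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upsup}
Let $0<\epsilon\le1$. If $a\in\cP_s$ with $0<s<2$, then $r_\epsilon(E_k)=o(k^{1/s-1/2})$. If $a\in\cP_2$, then $r_\epsilon(E_k)\le C\epsilon^{-2}$ for all $k\ge1$, where $C$ depends only on $a$.
\end{theorem}

\begin{proof}
Recall that $Q_k=O(k^{-1/2})$. If $s<2$, take $x=\eta k^{1/s}$ for an arbitrary $\eta>0$. Then $kh(x)\to0$, so Lemma~\ref{lem:up} bounds $\limsup_k k^{1/2-1/s}r_\epsilon(E_k)$ by a fixed multiple of $\eta$. If $s=2$, take $x=\max\{x_*,4(\EE Z^2)^{1/2}\}\sqrt{k/\epsilon}$.
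\end{proof}

By Theorem~\ref{th:lowsup}, the factor $o(1)$ cannot be replaced by any prescribed sequence tending to zero. Nor can the weight $i^2$ be replaced by one of smaller order.

\section{The case $a'\in\mathcal W$}\label{sec:one}

We now show that, for $a\in\cP_1$, the product $xQ_k$ in Lemma~\ref{lem:up} is bounded along a sequence. The difficulty is that $h$ is governed by the interval around $0$ contained in $B(u)$, whereas the bound \eqref{eq:Q} involves the measure of the whole set.

Let $\delta_0=\rho(\pi)/2$. For $0<\delta\le\delta_0$, let $\omega(\delta)$ be the largest number such that $\rho\le\delta$ on $[0,\omega(\delta)]$, and set
\[
g(\delta)=\omega(\delta)/\delta^2 .
\]
Then $0<\omega(\delta)<\pi$, $\rho(\omega(\delta))=\delta$ and $\omega(\delta)\le\delta/c_0$. The next lemma says that a level set of large measure produces a long interval at a higher level.

\begin{lemma}\label{lem:sum}
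Let $a\in\cP$ and $u>0$. Either $\mu(u)\le8u^2/(c_0\delta_0)$, or there is $u'\in[u,\delta_0]$ such that $\mu(u)\le16\,g(u')\,u^2$.
\end{lemma}

\begin{proof}
Put $R=\max B(u)$ and $n=\lceil2R/\mu(u)\rceil$. Since $0<\mu(u)\le2R$, we have $n\le4R/\mu(u)$.

The image of $B(u)\cap[0,R]$ in $\RR/R\ZZ$ has normalized measure $\mu(u)/(2R)\ge1/n$. By Theorem~\ref{th:raikov} its $n$-fold sum has full measure. Being compact, this sum is the whole circle. Hence every $\theta\in[0,nR]$ has the form
\[
\theta=\theta_1+\dots+\theta_n+mR,\qquad\theta_i\in B(u)\cap[0,R],\quad m\in\ZZ,
\]
and necessarily $|m|\le n$. As $\pm R\in B(u)$, it follows from \eqref{eq:rho} that $\rho\le u':=2nu$ on $[0,nR]$.

If $u'\le\delta_0$, then $\omega(u')\ge nR\ge n^2\mu(u)/4$, which is the second alternative. Otherwise, since $R\le u/c_0$, we have $\delta_0<8Ru/\mu(u)\le8u^2/(c_0\mu(u))$, which is the first.
\end{proof}

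\begin{theorem}\label{th:one}
If $a\in\cP_1$ and $0<\epsilon\le1$, then
\[
\liminf_{k\to\infty}r_\epsilon(E_k)\le13000\,d\,\epsilon^{-5/2}.
\]
\end{theorem}

\begin{proof}
We have $\rho(\theta)^2\le2h(1/\theta)=o(\theta)$ as $\theta\downarrow0$. Hence $g(\delta)=\omega(\delta)/\rho(\omega(\delta))^2\to\infty$ as $\delta\to0$. For large $\nu$, choose $\delta_\nu\in[1/\nu,\delta_0]$ at which $g$ is at least half of its (finite) supremum over this interval. Then $\delta_\nu\to0$ and $g(\delta_\nu)\to\infty$.

Write $\delta=\delta_\nu$ and $x=1/\omega(\delta)$, so that $x\to\infty$ with $\nu$. For large $\nu$, Lemma~\ref{lem:sum} gives $\mu(u)\le32g(\delta)u^2$ for all $u\ge\delta$. Since $\mu$ is nondecreasing, $\mu(u)\le32g(\delta)(\delta^2+u^2)$ for all $u>0$. Inserting this in \eqref{eq:Q}, and using $xg(\delta)=\delta^{-2}$, we obtain
\begin{equation}\label{eq:xQ}
xQ_m\le\frac{32}{2\pi\delta^2}\Big(\delta^2+\frac2m\Big)\le\frac{16}{m\delta^2},
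\qquad1\le m\le\delta^{-2}.
\end{equation}
The inequality $\min\{1,y^2\}\le7(1-y^{-1}\sin y)$ gives
\[
h(x)\le7x\int_0^{1/x}\rho(\theta)^2\,d\theta\le7\delta^2 .
\]
Take $k=\lfloor\epsilon/(112\delta^2)\rfloor$, so that $kh(x)\le\epsilon/16$. Lemma~\ref{lem:up} and \eqref{eq:xQ} yield $r_\epsilon(E_k)\le112\,d\,\epsilon^{-3/2}/(k\delta^2)$. As $\nu\to\infty$, we have $k\to\infty$ and $k\delta^2\to\epsilon/112$. Since $112^2<13000$, the proof is complete.
\end{proof}

The bound depends on the symbol only through $d$. Its dependence on $\epsilon$ cannot be made logarithmic.

\begin{theorem}\label{th:eps}
Let $a$ be given by \eqref{eq:lac} with $N_j=2^{j^2}$ and $k_j=2^{j^2+j+3}$. Then $a\in\cP_1$, and there is $c>0$ such that, for all sufficiently small $\epsilon$,
\[
\limsup_{k\to\infty}r_\epsilon(E_k)=\infty,\qquad
\liminf_{k\to\infty}r_\epsilon(E_k)\ge c\,\epsilon^{-1/4}.
\]
\end{theorem}

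\begin{proof}
For $j\ge1$ we have $q_jN_j=2^{-j-3}$, so $a\in\cP_1$. Also $V_j\le2^{(j-1)(j-2)+1}$. Hence, in Lemma~\ref{lem:gap} with $n=1$,
\[
M_j\ge\frac{\lambda}{10240}\sqrt{k_{j+1}/k}.
\]
Put $\lambda_0=(10^5\epsilon)^{1/2}<1$. Given a large $k$, choose $j$ with $\lambda_0k_j\le k<\lambda_0k_{j+1}$. Then $k\ge k_{j-1}$ and $10^{-5}\lambda^2\ge\epsilon$.

If $k\le k_j$, then $M_j\ge\lambda_02^{j+1}/10240$, and the lemma gives $r_\epsilon(E_k)\ge\epsilon M_j\to\infty$. If $k>k_j$, then $\lambda=1$ and $M_j\ge\lambda_0^{-1/2}/10240$. This exceeds one for small $\epsilon$, and the lemma gives $r_\epsilon(E_k)\ge10^{-5}M_j\ge c\,\epsilon^{-1/4}$.
\end{proof}

\section{The case $s<1$}\label{sec:less}

Here we prove that the exponent in Theorem~\ref{th:lowinf} is optimal. We begin with a lemma on sequences, which expresses the fact that geometrically spaced gaps are extremal. Throughout this section $0<s<1$ and $t_j=j^2$.

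\begin{lemma}\label{lem:seq}
Let $(A_j)_{j\ge j_0}$ be nonnegative and nondecreasing, with $\limsup_j A_j/t_j\le\beta$. Set
\[
\Phi_J=\sum_{j_0<j\le J}\Big(A_j-A_{j-1}-\frac{t_J-t_j}2\Big)_+ .
\]
Then $\liminf_J\Phi_J/t_J\le\gamma(s)$.
\end{lemma}

\begin{proof}
If the term of index $j$ is positive, then $A_j-A_{j-1}\ge J(J-j)/2$. As $A_J=O(J^2)$, there are $O(\sqrt J)$ positive terms. So replacing $t_j$ by $t_{j-1}$ in every term changes the sum by $O(J^{3/2})=o(t_J)$. Call the new sum $\Phi'_J$.

Let $\alpha=\liminf_j A_j/t_j\in[0,\beta]$. If $\alpha=0$, the result follows from $\Phi_J\le A_J$. Otherwise, fix $\alpha'>\alpha$ and $0<\xi<\alpha/\beta$. Since $t_{j-1}/t_j\to1$, there is $j_1\ge j_0$ such that $A_{j-1}\ge\xi A_j>0$ for $j>j_1$.

The sequence $A_j-\alpha't_j$ is unbounded below. So there are infinitely many $J$ at which it is negative and smaller than all its previous terms. For these $J$,
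\[
A_J\le\alpha't_J,\qquad t_J-t_{j-1}\ge(A_J-A_{j-1})/\alpha'\quad(j_0<j\le J).
\]
If $J$ is large, the terms with $j\le j_1$ vanish, and therefore
\[
\Phi'_J\le\sum_{j_1<j\le J}\Big(A_j-A_{j-1}-\frac{A_J-A_{j-1}}{2\alpha'}\Big)_+ .
\]

Keep $A_J$ fixed, and regard the right-hand side as a function of the ratios $A_{j-1}/A_j\in[\xi,1]$. Each $A_j$ is affine in each ratio, so the function is convex in each ratio separately. Its maximum is thus attained when every ratio equals $\xi$ or $1$. A term with ratio $1$ vanishes. In the $i$-th term with ratio $\xi$, counted from $J$ downwards, we have $A_j=\xi^{i-1}A_J$ and $A_{j-1}=\xi^iA_J$. Using $A_J\le\alpha't_J$, we get
\[
\frac{\Phi'_J}{t_J}\le\sum_{i\ge1}\Big(\alpha'(1-\xi)\xi^{i-1}-\frac{1-\xi^i}2\Big)_+ .
\]
Only the indices $i<2\alpha'$ contribute. Letting $\alpha'\to\alpha$ and $\xi\to\alpha/\beta$, we obtain the sum in \eqref{eq:gamma} at the point $\alpha/\beta$.
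\end{proof}

\begin{theorem}\label{th:upinf}
If $a\in\cP_s$ with $0<s<1$, and $0<\epsilon\le1$, then
\[
\liminf_{k\to\infty}\frac{\log(1+r_\epsilon(E_k))}{\log k}\le\gamma(s).
\]
\end{theorem}

\begin{proof}
Let $v(x)=\EE(Z^2\mathbf 1_{|Z|\le x})$. This function is nondecreasing and right-continuous, it vanishes for $x<1$, and $v(x)/x^2\le x^{-s}\EE|Z|^s$. Hence, for all $j$ from some $j_0$ on, there is a largest $x_j\ge1$ such that $v(x_j)/x_j^2\ge e^{-t_j}$. These numbers satisfy
\[
\log x_j\le t_j/s+O(1),\qquad x_j\ge x_{j-1}e^{(t_j-t_{j-1})/2}.
\]
So Lemma~\ref{lem:seq} applies to $A_j=\log(x_j/x_{j_0})-(t_j-t_{j_0})/2$. Moreover, by Fubini's theorem,
\[
h(x_j)=2\int_{x_j}^\infty\frac{v(y)}{y^3}\,dy
\le2\int_1^\infty\min\{e^{-t_j},y^{-s}\EE|Z|^s\}\,\frac{dy}y=O(t_je^{-t_j}).
\]

For large $J$, set $k=\lfloor e^{t_J}/t_J^4\rfloor$ and $\delta=t_J^3e^{-t_J/2}$. Then
\begin{equation}\label{eq:kJ}
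\log k\sim t_J,\qquad kh(x_J)=O(t_J^{-3}),\qquad k\delta^2\sim t_J^2 .
\end{equation}

We estimate $\mu(\delta)$ by successive coverings. Let two points of $B(\delta)$ be at distance $u\le1/x_{j-1}$. By \eqref{eq:rho}, and since $1-\cos y\ge y^2/3$ for $|y|\le1$,
\[
4\delta^2\ge\rho(u)^2\ge\tfrac13u^2v(x_{j-1})\ge\tfrac13u^2x_{j-1}^2e^{-t_{j-1}} .
\]
Thus the part of $B(\delta)$ in an interval of length $1/x_{j-1}$ has diameter at most $4\delta e^{t_{j-1}/2}/x_{j-1}$. The number of intervals of length $1/x_j$ needed to cover it is at most
\[
1+4\delta e^{t_{j-1}/2}\frac{x_j}{x_{j-1}}
\le5t_J^3\exp\Big[\Big(A_j-A_{j-1}-\frac{t_J-t_j}2\Big)_+\Big].
\]
Start from a covering of $[-\pi,\pi]$ by intervals of length $1/x_{j_0}$, and apply this for $j=j_0+1,\dots,J$. We find $x_J\mu(\delta)\le\exp(\Phi_J+O(J\log J))$.

By \eqref{eq:Q}, $Q_k\le\mu(\delta)+e^{-k\delta^2/2}$. By \eqref{eq:kJ}, $x_Je^{-k\delta^2/2}\to0$. Hence $x_JQ_k\le\exp(\Phi_J+o(t_J))$. For large $J$, Lemma~\ref{lem:up} applies with $x=x_J$ and gives
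\[
\log(1+r_\epsilon(E_k))\le\Phi_J+o(t_J).
\]
The theorem now follows from Lemma~\ref{lem:seq}.
\end{proof}

\section{Two generalizations}\label{sec:gen}

\subsection{The relative tolerance}

Let $\widehat r_\epsilon(A)$ be the number of singular values of $A$ greater than $\epsilon\|A\|_2$. Since $\|E_k\|_2\le1$, we have $\widehat r_\epsilon(E_k)\ge r_\epsilon(E_k)$, and all the lower bounds carry over. For the upper bounds we need to know that $\|E_k\|_2$ is not too small.

\begin{lemma}\label{lem:norm}
Let $a\in\cP$ be symmetric, let $k$ be sufficiently large, and put $m=\lfloor k/2\rfloor$. If $x\ge x_*$ and $kh(x)\le1/36$, then
\[
\|E_k\|_2\ge\frac1{768\,\log_2^2(16\,dxQ_m)} .
\]
\end{lemma}

\begin{proof}
Put $L=dx$ and $y_0=\lceil1/(8Q_m)\rceil$. By \eqref{eq:trunc}, symmetry and Chebyshev's inequality, $\PP(|S_m|>L)\le18mh(x)\le1/4$. For large $k$ we also have $\PP(|S_m|<y_0)\le1/4+Q_m\le1/2$. Therefore $\PP(y_0\le S_m\le L)\ge1/8$. Splitting this range dyadically, we find an integer $y\ge y_0$ with
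\[
p:=\PP(y\le S_m\le2y)\ge\frac1{8\log_2(16LQ_m)} .
\]
For large $k$ we have $\PP(0\le X\le y)\ge1/4$. As $k-m\in\{m,m+1\}$, it follows that $\PP(y\le S_{k-m}\le3y)\ge p/4$.

Let $H_m$ be the Hankel matrix with entries $\PP(S_m=i+j-1)$. Keeping in \eqref{eq:path} only the paths which are outside the half-line at time $m$, we get $-E_k\ge H_mH_{k-m}$ entrywise. Let $u$ be the indicator vector of $\{1,\dots,3y\}$. The first $y$ entries of $H_mu$ are at least $p$, and those of $H_{k-m}u$ are at least $p/4$. Hence $3y\|E_k\|_2\ge-u^TE_ku\ge yp^2/4$.
\end{proof}

\begin{theorem}\label{th:rel}
Let $a\in\cP_s$ be symmetric and let $0<\epsilon\le1$.
\begin{enumerate}
\item[(i)] If $s\ge2$, then $\widehat r_\epsilon(E_k)$ is bounded. If $s<2$, then $\widehat r_\epsilon(E_k)\le k^{1/s-1/2+o(1)}$.
\item[(ii)] If $s\ge1$, then $\liminf_k\widehat r_\epsilon(E_k)<\infty$. If $s<1$, then Theorem~\ref{th:upinf} holds for $\widehat r_\epsilon$.
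\end{enumerate}
\end{theorem}

\begin{proof}
Below, $c$ and $C$ denote positive constants depending on $a$ and $s$. If $s\ge2$, Lemma~\ref{lem:norm} with $x=C\sqrt k$ gives $\|E_k\|_2\ge c$ for large $k$, and Theorem~\ref{th:upsup} applies.

If $s<2$, the choice $x=k^{1/s}$ gives $\|E_k\|_2\ge c/\log^2k$. So $\widehat r_\epsilon(E_k)\le r_{\epsilon_k}(E_k)$ with $\epsilon_k=c\epsilon/\log^2k$. Lemma~\ref{lem:up}, with tolerance $\epsilon_k$ and $x=(k/\epsilon_k)^{1/s}$, completes the proof of (i). By \eqref{eq:kJ}, the tolerance $\epsilon_k$ is also admissible in the proof of Theorem~\ref{th:upinf}, where it costs a factor $O(\log^3k)$. This proves (ii) for $s<1$.

For $s\ge1$, take the values of $k$ and $x$ in the proof of Theorem~\ref{th:one}, with a tolerance $\eta\le1/3$. By \eqref{eq:xQ}, $xQ_{\lfloor k/2\rfloor}\le C/\eta$ for large $\nu$, so that $\|E_k\|_2\ge c/\log^2(C/\eta)$. If $\eta$ is fixed small enough, then $\eta\le\epsilon\|E_k\|_2$. Along this sequence $\widehat r_\epsilon(E_k)\le r_\eta(E_k)$, which is bounded.
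\end{proof}

\subsection{The exponential}

For $a\in\cP$ and real $t\ge1$ define
\[
F_t=\exp(t(T(a)-I))-T(\exp(t(a-1)))=e^{-t}\sum_{k\ge1}\frac{t^k}{k!}E_k .
\]
Up to scalar factors, the corrections in the squaring phase of the algorithm of \cite{bm} have this form, with $t$ doubling at each step.

\begin{theorem}\label{th:exp}
Theorems \ref{th:lowsup}, \ref{th:lowinf}, \ref{th:upsup}, \ref{th:one}, \ref{th:eps}, \ref{th:upinf} and \ref{th:rel} hold with $k$ and $E_k$ replaced by $t$ and $F_t$, where $d$ is now the greatest common divisor of $\{i:a_i>0\}$.
\end{theorem}

\begin{proof}
Let the walk take its steps at the times of a Poisson process of rate one. Then \eqref{eq:path} holds for $F_t$. Define $h$ and $\rho$ with $Z=X/d$. The properties of $h$ and \eqref{eq:rho} are unchanged, and \eqref{eq:Q} follows from $|\exp(t(a(e^{\mathrm i\theta})-1))|=e^{-t\rho(d\theta)^2}$. Apart from these facts, the walk enters the proofs only through three lemmas.

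In Lemma~\ref{lem:gap}, we now have $\PP(\Omega)\ge e^{-2}>1/10$ and $\sigma^2=tq_j$. At least two moves occur with probability at least $\lambda^2/(2e)>0.16\lambda^2$, and $\EE W_t^4=\sigma^2+3\sigma^4$. The process $U^{(l)}$ is a martingale with variance $tV_l$ at time $t$. The reflection principle and Kolmogorov's inequality apply as before.

In Lemma~\ref{lem:up}, a step of modulus greater than $L$ occurs with probability at most $t\PP(|X|>L)\le th(x)$. The truncated walk has variance $t\EE Y^2\le tL^2h(x)$. These bounds are stronger than those obtained from \eqref{eq:trunc}.

In Lemma~\ref{lem:norm}, we use the same two bounds and take $m=t/2$.
\end{proof}

\section{Final remarks}\label{sec:fin}

Slow decay alone does not make the rank grow. Suppose that $a\in\cP$ and that, for $i\ne0$, $a_i$ lies between two positive multiples of $|i|^{-1-\alpha}$, with $0<\alpha<2$. Then $h(x)=O(x^{-\alpha})$ and $\rho(\theta)^2\ge c|\theta|^\alpha$ on $[-\pi,\pi]$, so $Q_k=O(k^{-1/\alpha})$. Lemma~\ref{lem:up} then shows that $r_\epsilon(E_k)$ is bounded. What slow decay does is leave room for irregular coefficients such as those in \eqref{eq:lac}.

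The lower bounds also concern finite matrices. Let $T_n(a)$ be the leading $n\times n$ submatrix of $T(a)$. For fixed $k$, the matrices $T_n(a)^k-T_n(a^k)$ converge strongly to $E_k$. So they have at least $r_\epsilon(E_k)$ singular values above $\epsilon$ when $n$ is large.

\subsection{Conclusions}

For nonnegative symbols, a finite second moment is the threshold for a bounded numerical rank, and a finite first moment is the threshold for a bounded subsequence. Below each threshold we have found the exact worst-case exponent, both for the powers and for the exponential.

The numerical constants have not been optimized. The best power of $1/\epsilon$ in Theorem~\ref{th:one} is only shown to lie between $1/4$ and $5/2$. Our upper bounds do not cover coefficients of varying sign, matrices $T(a)+E$ with $E\ne0$, or the tolerance relative to $\|E_k\|_2$ for nonsymmetric symbols.

\end{document}
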